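# A Trichotomy for Induction of the Indirect Effects of Actions from Complete Narratives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one effect of an action can cause or prevent another, an action description is a recursive logic program with negation. We classify the cost of learning to predict such effects in the distribution-free PAC model. Laws are propositional with a bounded number of conditions, narratives are complete and noise-free, every step that occurs has a total well-founded model, and a fixed signed graph specifies the allowed dependencies. If the graph is stratified, a monotonic method learns in polynomial time. If a strongly connected component joins two positive cycles, possibly the same one, through an odd number of negations, the problem is equivalent to learning arbitrary Boolean circuits, although every fluent is observed. In all other cases it is equivalent to learning DNF, and it becomes polynomial when each effect has a bounded number of laws. We also extend the classification to steps with a unique stable model.

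## 1 Preliminaries

An action description tells how a dynamic system passes from one state to the next, and induction has to recover this from observed behavior. Inertia makes the problem nonmonotonic. Otero [1] showed that it nevertheless reduces to Horn induction, efficiently so when narratives are complete. His laws state direct effects, whose conditions refer to the previous state.

Here conditions may also refer to other effects of the same step. We ask how far efficient induction then reaches, by monotonic methods or by any others.

As in [1], we concentrate on change. Let $X$ be the set of *input variables* of a step, which are the previous values of the fluents and the occurrences of the actions. Let $Y$ contain one *atom* $\Delta f$ for each fluent $f$, meaning that $f$ changes. By inertia, $f$ keeps its value unless $\Delta f$ is derived. Put $n=|X|+|Y|$.

**Definition 1** (*Description*) A law is a clause $p\leftarrow B$, where $p\in Y$ and the body $B$ is a set of literals on $X\cup Y$. A literal $\neg q$ with $q\in Y$ is read as negation as failure. A description is a set of laws. It has width $k$ if every body has at most $k$ literals.

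The negation here is just that of the inertia axioms. If $e$ is the literal on $f$ that held in the previous state, then $\Delta f$ is $\overline{e}(S)$, and the applicable inertia axiom is $e(S)\leftarrow \mathit{not}\ \overline{e}(S)$. So the condition $\neg\Delta f$ can be written $e(S)$. After splitting on previous values, a description is a set of Horn laws together with the inertia axioms of [1].

Any propositional normal program with inputs is a description. Its inputs can be taken as fluents that never change, and its atoms as the changes of further fluents. We therefore treat $X$ and $Y$ as arbitrary finite sets. Following Denecker et al. [3], effects propagate according to the well-founded semantics [4].

**Definition 2** (*Well-Founded Model*) Fix a description $P$, an input $x\in\{0,1\}^X$ and a set $I$ of literals on $Y$. A literal is true in $(x,I)$ if it is an input literal satisfied by $x$ or a member of $I$. It is false if its complement is true. A body is true if all its literals are.

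A set $U\subseteq Y$ is unfounded in $(x,I)$ if every law with head in $U$ has a false body literal or a positive body literal in $U$.

Let $W_0=\emptyset$. Let $W_{i+1}$ consist of the heads of the laws whose body is true in $(x,W_i)$, and the negations of the atoms in the greatest set unfounded in $(x,W_i)$. The well-founded model is $M(x)=\bigcup_i W_i$. The input $x$ is *well-founded* if $M(x)$ contains a literal on every atom.

The sets $W_i$ are increasing, consistent and computable in polynomial time. We also use these standard facts [4].

- (W1) If $I\subseteq M(x)$, then $M(x)$ contains the head of every law whose body is true in $(x,I)$, and the negation of every atom in a set unfounded in $(x,I)$.
- (W2) If $x$ is well-founded, then $p\in M(x)$ iff some law for $p$ has its body true in $(x,M(x))$. Moreover $M(x)$ is the unique stable model.

**Definition 3** (*Efficient Induction*) A class of descriptions is *learnable* if some algorithm does the following for every $P$ in the class and every distribution $D$ on its well-founded inputs. It receives $X,Y,\varepsilon,\delta$ and independent examples $(x,M(x))$ with $x\sim D$. In time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, it outputs with probability at least $1-\delta$ a circuit $h$ such that

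$$\Pr_{x\sim D}[h(x)\ne M(x)]\le\varepsilon .$$

Learnability of DNF formulas and of Boolean circuits has the same meaning [5], with time also polynomial in a given bound on the size of the target.

An example is one step of a complete narrative. If narratives of at most $T$ steps are drawn independently, one random step from each gives independent examples. Error $\varepsilon/T$ on these suffices to predict a whole new narrative, from its initial state and its actions, with probability at least $1-\varepsilon$.

**Definition 4** (*Dependencies*) The dependency graph of $P$ has vertex set $Y$. It has a positive arc $q\to p$ if $q$ is a body literal of a law for $p$, and a negative arc $q\to p$ if $\neg q$ is.

In any directed graph with signed arcs, a *loop* is a cycle of positive arcs, possibly of length one. A walk is *odd* if it uses an odd number of negative arcs. A *component* is a strongly connected component. The graph is

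- *stratified* if no component contains a negative arc;
- *crossed* if some component contains an odd walk whose two ends, which may coincide, both lie on loops.

A description is stratified or crossed when its dependency graph is. Stratified graphs are uncrossed.

**Definition 5** (*Bias*) Let $G$ be a finite signed directed graph. A description conforms to $G$ if its atoms can be mapped to the vertices of $G$ so that every dependency arc goes to an arc of the same sign. The class of conforming descriptions of width $k$ is $\mathcal C(G,k)$. Its subclass with at most $d$ laws for each atom is $\mathcal C(G,k,d)$.

The vertices of $G$ can be read as predicates, each with any number of ground atoms. The arcs declare which predicate may occur, and with which sign, in the laws for which other.

**Proposition 1.** *Let $P$ conform to $G$. If $G$ is stratified, is uncrossed, or has no odd closed walk, then the dependency graph of $P$ has the same property.*

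*Proof.* The map sends components into components and preserves the signs along walks. It sends a loop to a closed walk of positive arcs, and every vertex of such a walk lies on a loop. ■

## 2 Monotonic Method

We first isolate the inferences that need no reasoning about loops. They are those of Fitting's operator [6].

**Definition 6** (*Forced Literals*) The literal $p$ is forced by $(x,I)$ if some law for $p$ has a true body. The literal $\neg p$ is forced if every law for $p$ has a false body literal.

By (W2), if $x$ is well-founded and $I\subseteq M(x)$, every forced literal is in $M(x)$. Forcing does not reach the whole model in general. In an uncrossed description, however, it always reaches one truth value of some new atom, and the other value can then be assumed by default. For $K\subseteq Y$, write $M|K$ for the literals of $M$ on atoms in $K$.

**Proposition 2.** (*Monotonic Progress*) *Let $P$ be uncrossed and $K\subsetneq Y$. There is a nonempty set $L$ of literals on $Y\setminus K$ with these properties.*

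a) *If $p\in L$, every body literal of a law for $p$ is on $X\cup K$ or belongs to $L$. If $\neg p\in L$, the same holds for the complements of those body literals.*

b) *Let $x$ be well-founded, $M=M(x)$ and $M|K\subseteq I\subseteq M$. If $I$ contains every literal of $L$ forced by $(x,I)$, then $M\cap L\subseteq I$.*

*If $P$ is stratified, $L$ can be chosen to contain only positive literals.*

*Proof.* Delete $K$ from the dependency graph, and let $S$ be a component of the remainder with no entering arc. The laws for $S$ mention only variables in $X\cup K\cup S$. The graph induced on $S$ is uncrossed. Choose $L$ by the first case that applies.

1. If $S$ contains no negative arc, let $L=S$. This covers stratified descriptions.
2. If $S$ contains no loop, let $L$ consist of all literals on $S$.
3. Otherwise fix a vertex $u$ on a loop in $S$. All walks in $S$ from $u$ to a given vertex have the same parity, since otherwise there would be an odd closed walk at $u$. This divides $S$ into an even side $S_0$ and an odd side $S_1$. Positive arcs stay within a side and negative arcs change sides. As the graph is uncrossed, all its loops lie in $S_0$. Let $L=S_0\cup\{\neg p\mid p\in S_1\}$.

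Property (a) holds in each case. Also in each case, the set $S^-=\{p\mid\neg p\in L\}$ contains no loop, so it can be ordered with all its positive arcs going forward.

For (b), we show $W_i\cap L\subseteq I$ by induction on $i$. This is trivial for $i=0$. Assume it for $i$. Then a literal that is true in $(x,W_i)$, and is on $X\cup K$ or in $L$, is also true in $(x,I)$.

Let $p\in W_{i+1}\cap L$. Some law for $p$ has its body true in $(x,W_i)$. By (a) that body is true in $(x,I)$. Hence $p$ is forced and $p\in I$.

Let $\neg p\in W_{i+1}\cap L$, so that $p$ belongs to the greatest set $U$ unfounded in $(x,W_i)$. We use an inner induction along the order of $S^-$. Consider any law for $p$. If it has a literal false in $(x,W_i)$, then by (a) this literal is false in $(x,I)$.

Otherwise the law has a positive literal $q\in U$, and $\neg q\in W_{i+1}\subseteq M$. If $q\in K$, then $\neg q\in I$. If not, then $\neg q\in L$ by (a), and $q$ precedes $p$, so $\neg q\in I$ by the inner induction. Thus every law for $p$ has a literal false in $(x,I)$. Hence $\neg p$ is forced and belongs to $I$. ■

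A learner does not know $P$, but it can find a suitable set of literals from the evidence. The method has two parameters: a width $w$, and a set of *admissible* literals, which are either all literals on $Y$ or only the positive ones.

**Definition 7** (*Layer*) Given a sample, a rule $\ell\leftarrow B$ with $\ell$ admissible and $|B|\le w$ is *valid* if $\ell$ is true in every example in which $B$ is true.

Let $K\subseteq Y$, and let $L$ be a set of admissible literals on $Y\setminus K$. Let $R(K,L)$ be the set of valid rules whose head is in $L$ and whose body literals are on $X\cup K$ or in $L$. Regard it as a Horn program, with each literal as a separate symbol.

The set $L$ is a *layer over $K$* if, for every example $(x,M)$, forward chaining with $R(K,L)$ from $x$ and $M|K$ derives all of $M\cap L$.

By validity, forward chaining on an example derives nothing outside $M$. The *monotonic method* starts from $K=\emptyset$ and repeats these steps until $K=Y$.

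1. Let $L$ contain all admissible literals on $Y\setminus K$.
2. While some literal of $L$ is true but not derived by $R(K,L)$ in some example, delete it from $L$.
3. Record $(K,L)$ and add the atoms of $L$ to $K$.

The resulting predictor processes the recorded layers in order, using its own earlier predictions in place of $M|K$. For each atom of a layer $L$ it selects one literal on that atom in $L$, the positive one if possible. It predicts this literal if forward chaining derives it, and the complement otherwise.

**Proposition 3.** *For fixed $k,d\ge1$, the monotonic method learns the following classes without being given any dependency graph.*

a) *All stratified descriptions of width $k$, using $w=k$ and positive literals. The output is itself a stratified description of width $k$.*

b) *All uncrossed descriptions of width $k$ with at most $d$ laws per atom, using $w=\max(k,d)$ and all literals.*

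*In both cases $O((n^{w+1}+\log(1/\delta))/\varepsilon)$ examples suffice.*

*Proof.* We first show that the set $L^*$ given by Proposition 2 is a layer over $K$.

If $p\in L^*$, the laws for $p$ are valid by (W2). If $\neg p\in L^*$, which happens only in case (b), choose one literal from each law for $p$. The rule that derives $\neg p$ from the complements of the chosen literals has width at most $d$, and it is valid by (W2). All these rules belong to $R(K,L^*)$ by Proposition 2(a). So the result of forward chaining contains every literal of $L^*$ that it forces, and Proposition 2(b) applies.

As long as $L^*\subseteq L$, we have $R(K,L^*)\subseteq R(K,L)$. Hence step 2 never deletes a literal of $L^*$, and it ends with a nonempty layer. There are $O(n^{w+1})$ possible rules and at most $n$ layers, so the method runs in polynomial time. By induction over the layers, its predictor is correct on the sample.

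A predictor is determined by the set of valid rules and by the layer, if any, of each literal. There are thus $2^{O(n^{w+1})}$ possible predictors. One with error above $\varepsilon$ agrees with $m$ examples with probability at most $e^{-\varepsilon m}$. A union bound, as in [8], gives the sample size.

In case (a), the union of the recorded programs $R(K,L)$ is a stratified description with the layers as strata. Its well-founded model is its iterated least model [4], which is what the predictor computes. ■

## 3 Correspondence with Circuits

A complete narrative shows the value of every atom, so it might be expected to show how each effect came about. We now prove that a crossed description can carry out any computation while revealing only its result.

To make descriptions conform to a given graph we use the following device.

**Definition 8** (*Chain*) Consider a walk $v_0,\dots,v_j$ in $G$, with $j\ge1$, and an atom $z_0$ mapped to $v_0$. Write $\sigma_i z$ for $z$ or $\neg z$, according to the sign of the $i$th arc. The chain from $z_0$ along the walk consists of new atoms $z_1,\dots,z_{j-1}$. Each $z_i$ is mapped to $v_i$ and has the single law $z_i\leftarrow\sigma_i z_{i-1}$. The *end literal* of the chain is $\sigma_jz_{j-1}$.

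The end literal may be used in a law for any atom mapped to $v_j$. Once $z_0$ is decided in the well-founded model, (W1) decides the atoms of the chain in order. The end literal then has the value of $\neg z_0$ if the walk is odd, and of $z_0$ otherwise.

**Proposition 4.** (*Concealment*) *Let $G$ be crossed. In time polynomial in $r$ and $s$ one can construct a signed graph on a set $Y$, and a partition of $Y$ into nonempty sets $Y_0,Y_1$, with the following property.*

*For every $F:\{0,1\}^r\to\{0,1\}$ with a circuit of size at most $s$, some $P\in\mathcal C(G,2,2)$ has that dependency graph and inputs $(v,t)\in\{0,1\}^{r+1}$. Every input of $P$ is well-founded, and the true atoms are exactly those of $Y_b$, where $b=t\wedge F(v)$.*

*Proof.* 1. (*Circuits*) Take a universal circuit $V$ of polynomial size, with $V(v,\pi)=F(v)$ for a suitable bit string $\pi$. Let $\lambda_j$ be $t$ if $\pi_j=1$ and $\neg t$ otherwise. Then

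$$Q(v,t)=t\wedge V(v,\lambda)=t\wedge F(v).$$

By De Morgan's laws we obtain disjoint circuits $C_1$ for $Q$ and $C_0$ for $\neg Q$, with binary AND and OR gates and with input literals at the leaves. Their wiring does not depend on $F$. Only the literals at the leaves do.

2\. (*Laws*) Take an atom for each node, and let $o_c$ be the output of $C_c$. A node $g$ of $C_c$ has these laws:

$$
\begin{array}{lll}
g\leftarrow g',g''. & & \text{if } g=g'\wedge g'',\\
g\leftarrow g'. & g\leftarrow g''. & \text{if } g=g'\vee g'',\\
g\leftarrow\lambda,\neg o_{1-c}. & g\leftarrow o_c. & \text{if } g \text{ is a leaf with literal }\lambda .
\end{array}
$$

3\. (*Conformity*) Some component of $G$ has vertices $u_0,u_1$ on loops and an odd walk from $u_0$ to $u_1$. There is also an odd walk from $u_1$ to $u_0$. Indeed, if a return walk is even, follow it, then the odd walk, and then the return walk again.

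Map the nodes of $C_c$ to $u_c$. Replace every positive occurrence of a node of $C_c$ in a body by the end literal of a chain along a loop through $u_c$. The nodes of $C_c$ and the atoms of these positive chains form *block $c$*. Replace $\neg o_{1-c}$ by the end literal of a chain from $o_{1-c}$ along the odd walk from $u_{1-c}$ to $u_c$.

The resulting description is in $\mathcal C(G,2,2)$, and its dependency graph is independent of $F$.

4\. (*Model*) Fix an input, and put $b=Q(v,t)$ and $c=1-b$. We apply (W1) repeatedly.

Let $U$ contain the nodes of $C_c$ that evaluate to 0, together with the positive chains starting at them. In particular $o_c\in U$. This set is unfounded at the empty interpretation:

- an AND gate in $U$ has a child in $U$;
- an OR gate in $U$ has both children in $U$;
- a leaf in $U$ has a false input literal in its first law, and its second law depends positively on $o_c$;
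- a chain atom in $U$ has its predecessor in $U$.

Therefore $o_c$ is false, and the literal standing for $\neg o_c$ is true. The leaves of $C_b$ with true input literals are now derived. So are all the nodes of $C_b$ that evaluate to 1, including $o_b$. The laws $g\leftarrow o_b$ then make all leaves of $C_b$ true, and with them all of block $b$.

Now the literal standing for $\neg o_b$ is false. Every law for an atom of block $c$ contains either that literal or a positive literal from block $c$. So the whole block is unfounded, and all its atoms are false.

The two odd chains are decided by $o_0$ and $o_1$. Thus each atom has the value $Q$ on all inputs, or the value $\neg Q$ on all inputs, and which of the two depends only on its position. This gives $Y_1$ and $Y_0$. ■

**Corollary 1.** *Let $G$ be crossed and fix $k,d\ge2$. Each of $\mathcal C(G,k)$ and $\mathcal C(G,k,d)$ is learnable if and only if Boolean circuits are learnable. If one-way functions exist, neither is learnable, even when the learner is given the dependency graph and may ask for $M(x)$ on inputs of its choice.*

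*Proof.* 1. ($\Leftarrow$) The value of each atom in $M(x)$ is computed by a circuit of size polynomial in $n$. Learn each with parameters $\varepsilon/n$ and $\delta/n$.

2\. ($\Rightarrow$) By Proposition 4, an example $(v,F(v))$ can be converted, without knowing $F$, into the example with input $(v,1)$ and true atoms $Y_{F(v)}$. A prediction for any atom of $Y_1$ is a prediction for $F$.

This reduction knows the dependency graph, and it can answer a request for $M(v,t)$ with one query to $F$. One-way functions yield pseudorandom functions with polynomial-size circuits [9, 10]. These cannot be predicted on uniform inputs, even with queries. ■

## 4 Example

Consider a variant of the Yale Shooting Scenario with a double-barreled gun. The inputs are the action shoot $s$ and the previous values $l_1,l_2$ of the two loaded fluents. The turkey starts alive and at rest. The atom $p$ says that it dies, and $q$ that it runs away:

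$$p\leftarrow s,l_1.\qquad p\leftarrow s,l_2.\qquad q\leftarrow s,\neg p.$$

Suppose the sample contains all eight inputs. The spurious rule $p\leftarrow s,\neg q$ is valid, and no further evidence can refute it. Adding it to the description would leave $p$ and $q$ undefined when the empty gun is fired.

Apply the method with $w=2$ and positive literals. It starts from $L=\{p,q\}$ and deletes $q$, which is true but not derived when the empty gun is fired. The layers are $\{p\}$ and then $\{q\}$. The spurious rule is used in neither, and the output is correct on every input.

To see concealment, apply the laws of Proposition 4 to $Q=a\wedge b$:

$$
\begin{array}{lll}
g_1\leftarrow a,\neg o_0. & g_1\leftarrow o_1. & o_1\leftarrow g_1,g_2.\\
g_2\leftarrow b,\neg o_0. & g_2\leftarrow o_1. & \\
h_1\leftarrow \neg a,\neg o_1. & h_1\leftarrow o_0. & o_0\leftarrow h_1.\\
h_2\leftarrow \neg b,\neg o_1. & h_2\leftarrow o_0. & o_0\leftarrow h_2.
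\end{array}
$$

For $a=1$ and $b=0$, the set $\{g_2,o_1\}$ is unfounded. Then $h_2$, $o_0$ and $h_1$ become true, and $g_1$ becomes false. The same effects are observed whichever conjunct fails.

Finally, let $G$ have two vertices with a negative arc in each direction. It is unstratified and uncrossed. It stays uncrossed when one vertex is given a positive arc to itself, and it becomes crossed when both are.

## 5 Extended Method and Correspondence with DNF

The remaining case is that of uncrossed, unstratified graphs with no bound on the number of laws per atom. Forcing $\neg p$ may then involve arbitrarily many literals, so the rules of Section 2 cannot be enumerated. We show that this difficulty is exactly that of learning DNF.

**Proposition 5.** *If $G$ is not stratified and $\mathcal C(G,2)$ is learnable, then DNF is learnable.*

*Proof.* Let $F=T_1\vee\dots\vee T_m$, repeating terms if needed to reach the known bound $m$. The input of our description is a pair $(v^0,v^1)$ of assignments to the variables of $F$.

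The graph $G$ has a closed walk containing a negative arc. Traverse it $2m$ times and take a new atom for each position. This gives a ring of atoms $z_i$, with a sign $\sigma_i$ on the arc from $z_{i-1}$ to $z_i$. The number of negative arcs is even and at least $2m$. So each atom has a well-defined parity, counted from $z_0$, and each parity occurs at least $m$ times.

For $b\in\{0,1\}$, assign the terms $T_1(v^b),\dots,T_m(v^b)$ to distinct atoms of parity $b$. An atom without a term has the law $z_i\leftarrow\sigma_iz_{i-1}$. An atom with a term has the laws

$$z_i\leftarrow\overline{\lambda},\ \sigma_iz_{i-1}\qquad\text{for each literal }\lambda\text{ of the term.}$$

This description is in $\mathcal C(G,2)$.

Suppose $F(v^b)=1$ and $F(v^{1-b})=0$. We claim that the atoms of parity $b$ are false and the others true. Some atom of parity $b$ has a satisfied term, so all its bodies fail and it is false. Go round the ring from that atom. If the next atom $z_i$ has parity $b$, then $\sigma_iz_{i-1}$ is false, and so is $z_i$. Otherwise $\sigma_iz_{i-1}$ is true and the term of $z_i$, if any, is not satisfied, so $z_i$ is true.

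Such inputs are therefore well-founded, and their model is determined by $b$. We can produce an example by placing a positive example of $F$ at a uniformly random position $b$ and an independent negative example at the other position.

Let $\theta=\Pr[F=1]$. If $\theta\notin[1/3,2/3]$, a constant predicts $F$ with accuracy at least $2/3$. Otherwise both kinds of example can be sampled efficiently, and the assumed learner gives a predictor $h$ for $b$ with error at most $1/10$.

To classify a point $v$, draw a negative example $v'$ and a uniform bit $b$. Place $v$ at position $b$ and $v'$ at the other, and answer 1 iff $h$ outputs $b$. On positive points this is correct with probability at least $9/10$. On negative points the pair is independent of $b$, so it is correct with probability $1/2$. The expected accuracy is at least $1/2+2/15$.

A constant fraction of the choices $(v',b)$ therefore give accuracy at least $0.6$. By testing several choices and the two constants on fresh examples, we obtain accuracy $0.55$ with high probability under any distribution. Boosting [11] turns such a weak learner into a learner for DNF. ■

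For the converse, we would like to learn which literals are forced. But the evidence shows which literals are true, and not which of them are forced at a given point. This is a multiple instance problem, like the one caused by missing segments in [1]. We handle it with the following tool.

**Proposition 6.** *Suppose DNF is learnable. There is an algorithm, running in time polynomial in $N$, with the following property for all sufficiently large $N$. Put $\alpha=1/(4N^2)$. The algorithm samples from distributions $D^+,D^-$ on $\{0,1\}^r$, where $r\le N$. If some DNF $\varphi$ with at most $N$ terms has*

$$\Pr_{D^+}[\varphi=1]\ge1/N\quad\text{and}\quad\Pr_{D^-}[\varphi=1]=0,$$

*then with probability at least $1-N^{-5}$ it outputs a circuit $g$ with*

$$\Pr_{D^+}[g=1]\ge\alpha\quad\text{and}\quad\Pr_{D^-}[g=1]\le\alpha/N .$$

*Proof.* Let $m=N^2$ and $t=m+16m^3N$. A *bag* is a sequence of $t$ points. To draw a bag from $H_j$, choose $j$ positions uniformly, fill them from $D^+$, and fill the others from $D^-$, all independently.

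With equal probability, generate a bag from $H_0$ labeled 0 or a bag from $H_m$ labeled 1. The label differs from the DNF $\bigvee_i\varphi(z_i)$ with probability at most $(1-1/N)^m\le e^{-N}$.

Run the DNF learner on these bags, with error $1/20$ and failure probability $N^{-5}/3$. It uses polynomially many bags, so for large $N$ it meets a wrong label with probability at most $N^{-5}/3$. Outside these failures, its output $h$ has error at most $1/10$ with respect to our labels. Hence

$$\mathbb E_{H_m}h-\mathbb E_{H_0}h\ge4/5 .$$

Choose $j$ uniformly from $\{0,\dots,m-1\}$, a bag $Z\sim H_j$, and a uniform position $i$ among those filled from $D^-$. Let $Z[i\mapsto z]$ be the bag with $z$ substituted at that position, and define

$$\psi(z)=\mathbb E\big[h(Z[i\mapsto z])-h(Z)\big].$$

For $z\sim D^+$, the modified bag has distribution $H_{j+1}$. The sum over $j$ telescopes and gives $\mathbb E_{D^+}\psi\ge4/(5m)$. Since $\psi\le1$,

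$$\Pr_{D^+}[\psi\ge1/(2m)]\ge3/(10m)\ge\alpha .$$

Next condition on $j$ and on the positions and values filled from $D^+$. Call this information $c$. For each remaining position put

$$h_{c,i}(z)=\mathbb E[h(Z[i\mapsto z])\mid c]-\mathbb E[h(Z)\mid c].$$

Given $c$, the variables $h_{c,i}(Z_i)$ are the projections of $h$ onto the mutually orthogonal spaces of centered functions of single coordinates. So $\sum_i\mathbb E_{D^-}h_{c,i}^2\le\operatorname{Var}(h\mid c)\le1/4$.

As $\psi$ is the average of the $h_{c,i}$, Jensen's inequality gives $\mathbb E_{D^-}\psi^2\le1/(4(t-m))$. By Markov's inequality,

$$\Pr_{D^-}[\psi\ge1/(4m)]\le\frac{4m^2}{t-m}=\alpha/N .$$

Finally, draw $O(m^2N)$ independent triples $(j,Z,i)$ and let $\widehat\psi$ be the corresponding empirical average. By Hoeffding's inequality and a union bound, $|\widehat\psi-\psi|\le1/(8m)$ at all $2^r$ points, except with probability $N^{-5}/3$. Let $g(z)=1$ iff $\widehat\psi(z)\ge3/(8m)$. ■

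**Proposition 7.** (*Extended Method*) *If DNF is learnable, then for each fixed $k$ the class of all uncrossed descriptions of width $k$ is learnable.*

*Proof.* We add atoms one at a time to a set $K$, initially empty. In each phase we find an atom outside $K$ and a circuit that predicts it from $x$ and $M|K$ with error at most $\varepsilon/n$. When these circuits are composed, the first wrong prediction is made from correct arguments. So the total error is at most $\varepsilon$.

1\. (*Encoding*) Encode a triple $(x,I,\ell)$ as follows. For each literal on $Y$, one bit says whether it is $\ell$. For each set $B$ of at most $k$ literals, one bit says whether $B$ is true in $(x,I)$, and another says whether $B$ has a false member.

The statement that $\ell$ is forced is then a DNF $\varphi$, with one term for each law and one for each negative literal. The length of the encoding and the number of terms have known polynomial bounds. Choose $N$ at least as large as both bounds, as $8n^2/\varepsilon$ and as $16/\delta$, and large enough for Proposition 6.

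2\. (*Rounds*) In a phase we construct circuits $g_j$ for $0\le j<2/\alpha$. On an example $(x,M)$ they define sets

$$I_0=M|K,\qquad I_{j+1}=I_j\cup\{\ell\in M\mid g_j(x,I_j,\ell)=1\}.$$

To obtain $g_j$, apply Proposition 6 to the following distributions. Draw a fresh example and a uniform atom $p\in Y$, and form $(x,I_j,\ell)$ with $\ell$ a literal on $p$.

- For $D^-$, take the literal that is false in $M$.
- For $D^+$, take the literal that is true in $M$ if $p$ is undecided in $I_j$, and the false one otherwise.

A call whose hypothesis fails is stopped at its time bound and may return any circuit. Over all phases there are at most $8N^3$ calls. So with probability at least $1-\delta/2$, every call whose hypothesis holds succeeds. Assume this.

3\. (*Progress*) Call $I_j$ *closed* if it contains every literal it forces. Since $I_j\subseteq M$, the formula $\varphi$ vanishes on $D^-$. If $I_j$ fails to be closed with probability at least $\varepsilon/(4n)$, then $\Pr_{D^+}[\varphi=1]\ge\varepsilon/(4n^2)\ge1/N$. The call then succeeds, and

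$$\Pr_{D^+}[g_j=1]-\Pr_{D^-}[g_j=1]\ge\alpha/2 .$$

The two sampling procedures differ only when $p$ is undecided. Hence $\mathbb E|I_{j+1}|-\mathbb E|I_j|\ge|Y|\alpha/2$. As $|I_j|\le|Y|$, there is a first index $j^*\le2/\alpha$ at which $I_{j^*}$ fails to be closed with probability below $\varepsilon/(4n)$. All earlier calls succeed.

4\. (*Prediction*) The sets

$$J_0=M|K,\qquad J_{j+1}=J_j\cup\{\ell\mid g_j(x,J_j,\ell)=1\}$$

can be computed from $x$ and $M|K$ alone. We have $J_{j^*}=I_{j^*}$ unless some $g_j$ with $j<j^*$ accepts a triple $(x,I_j,\ell)$ with $\ell\notin M$. This has probability at most

$$(2/\alpha)\,|Y|\,(\alpha/N)\le\varepsilon/(4n).$$

Let $\ell^*$ belong to the set $L$ of Proposition 2. Whenever $I_{j^*}$ is closed, $\ell^*\in M$ iff $\ell^*\in I_{j^*}$. So the predictor that declares $\ell^*$ true exactly when $\ell^*\in J_{j^*}$ has error at most $\varepsilon/(2n)$.

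There are polynomially many candidates $(j,\ell)$ with $\ell$ on $Y\setminus K$. Estimate their errors to within $\varepsilon/(4n)$ on fresh examples, with failure probability $\delta/(2n)$. The best candidate has error at most $\varepsilon/n$, and its atom is added to $K$. ■

## 6 Classification

**Theorem 1.** (*Trichotomy*) *Fix a finite signed graph $G$ and integers $k,d\ge2$. Learnability from complete examples on well-founded inputs (Definition 3) is as follows.*

| $G$ | $\mathcal C(G,k)$ | $\mathcal C(G,k,d)$ |
|---|---|---|
| stratified | learnable | learnable |
| uncrossed, not stratified | learnable iff DNF is | learnable |
| crossed | learnable iff circuits are | learnable iff circuits are |

*Proof.* By Proposition 1, conforming descriptions are stratified or uncrossed when $G$ is. The three unconditional entries then follow from Proposition 3. The DNF entry follows from Propositions 5 and 7. The last row is Corollary 1. ■

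The theorem uses no complexity assumption. Daniely and Vardi [12] prove that DNF is not learnable if, for every polynomial stretch, Goldreich's generator is pseudorandom for some predicate of constant arity. Under that assumption the following applies.

**Corollary 2.** *If DNF is not learnable, then a class in Theorem 1 is learnable by some algorithm if and only if it is learnable by the monotonic method.*

*Proof.* A learner for circuits would learn DNF. So only the three entries covered by Proposition 3 are learnable. ■

A step can be deterministic without being well-founded. Call an input *deterministic* if the description has exactly one stable model on it.

**Theorem 2.** (*Stable Models*) *In Definition 3, allow all deterministic inputs, each labeled by its stable model.*

a) *If $G$ has no odd closed walk, Theorem 1 holds unchanged.*

b) *Otherwise $\mathcal C(G,2,2)$ is not learnable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

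*Proof.* We use two results of Fages [15] on finite programs. A program without odd closed walks has a stable model. The stable models of a program without loops are its supported models, that is, the interpretations satisfying the equivalence in (W2).

In case (a), it suffices to show that deterministic inputs are well-founded. Fix an input. Let $\Gamma(A)$ be the least model of the Gelfond–Lifschitz reduct with respect to $A\subseteq Y$, so that the stable models are the fixed points of $\Gamma$. Let $T$ and $V$ be the sets of true atoms and of non-false atoms in the well-founded model. Then $\Gamma(T)=V$ and $\Gamma(V)=T$ [13].

Suppose $T\ne V$. Choose a component $S$ on which they differ, such that they agree on the set $Z$ of all its ancestors outside $S$. By Proposition 1 there is no odd closed walk. So $S$ divides into sides $S_0,S_1$ that positive arcs preserve and negative arcs exchange. For $c\in\{0,1\}$ put

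$$A_c=(T\cap Z)\cup(T\cap S_c)\cup(V\cap S_{1-c}).$$

The laws for $Z\cup S_c$ have the same reduct with respect to $A_c$ as with respect to $V$, and their positive body atoms lie in $Z\cup S_c$. So $\Gamma(A_c)$ agrees there with $\Gamma(V)=T$. In the same way it agrees with $\Gamma(T)=V$ on $S_{1-c}$.

Thus $A_0$ and $A_1$ are distinct stable models of the laws for $Z\cup S$. By the splitting theorem [14], each extends to a stable model of the whole description provided that the remaining laws, simplified by it, have a stable model. They do, since they have no odd closed walk. So the input is not deterministic.

In case (b), let the input encode a 3-CNF formula on variables $a_1,\dots,a_r$, with one bit for each possible clause. Take the laws $a_i\leftarrow\neg a_i'$ and $a_i'\leftarrow\neg a_i$. Add laws for a circuit of binary AND and OR gates, over these atoms and the input literals, whose output $o$ says that the assignment satisfies the formula. Finally add $z\leftarrow\neg z,\neg o$. The supported models correspond one-to-one to the satisfying assignments.

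Map all these atoms to one vertex on an odd closed walk of $G$. Replace each negative dependency by a chain along that walk, and each positive dependency by a chain that follows it twice. This preserves the supported models and leaves no loop. We obtain a description in $\mathcal C(G,2,2)$ whose deterministic inputs are the uniquely satisfiable formulas.

Apply a learner to the uniform distribution on any nonempty set of these formulas. It follows that some circuit of polynomial size finds the satisfying assignment for at least half of the set. Repeating on the unsolved formulas, at most $|X|+1$ such circuits cover them all.

Checking their outputs gives polynomial-size circuits that accept all uniquely satisfiable formulas and reject all unsatisfiable ones. Satisfiability has a randomized polynomial-time reduction to this promise problem [16]. Amplifying and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ■

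In case (b), prediction is hard even when the description is known. In Theorem 1, prediction from a known description is always polynomial, so the hardness there is due to induction alone.

## 7 Related Work and Discussion

Otero introduced the monotonic approach for direct effects [1] and later carried it over to indirect effects [2]. In the explanatory setting of [1], a solution must account for the given narratives. Our criterion is prediction on new ones, and the lower bounds hold for every efficiently evaluable representation of hypotheses. Amir and Chang [17] and Mordoch et al. [18] give efficient algorithms for partial observations and for conditional effects, respectively. In their models, conditions refer to the previous state.

For normal programs, Inoue et al. [19] learn from single applications of the immediate consequence operator, so recursion within a step does not arise. Law et al. [20] determine the complexity of deciding whether an answer set program fitting given examples exists.

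The closest results in form are those of Cohen [21], who proves cryptographic hardness for some classes of recursive Horn programs and equivalence with DNF for others. His examples are labeled instances of the target predicate. Ours contain the entire model, which makes propositional Horn recursion of bounded width easy to learn. To our knowledge, no classification for programs with negation and such complete evidence has been published.

Several ingredients come from earlier work.

- Keeping all valid short clauses goes back to Valiant [5], and in ILP to De Raedt and Džeroski [22]. Rivest and Sloan [23] learn circuits from a teacher who presents the intermediate concepts in order.
- The two sides in Proposition 2 form a signing in the sense of Kunen [7]. The semantic fact behind Theorem 2(a) belongs to the theory of signed and call-consistent programs [7, 15, 25]. We included a proof for completeness.
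- The laws $g\leftarrow o_c$ resemble the saturation technique of Eiter and Gottlob [24]. Here they serve to erase the intermediate values.
- Proposition 6 uses the standard hybrid argument and Hoeffding's decomposition. Blum and Kalai [26] relate multiple instance learning to one-sided noise. Kalai and Kanade [27] observe the opposite implication, from reliable learning of conjunctions to learning DNF.

The classification concerns ground laws of fixed width, complete noise-free evidence and arbitrary distributions. For unstratified targets, our predictors need not be descriptions in the target class. The descriptions of Proposition 5 are guaranteed to be well-founded only on the inputs that occur, while those of Proposition 4 are well-founded on all inputs.

Within this setting, unless DNF is learnable, monotonic methods solve every class of Theorem 1 that can be solved efficiently at all.
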